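\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\card{{\rm Card}}
\def\tr{{\rm Tr}}
\def\opt{{\rm OPT}}
\def\one{{\mathbf 1}}
\def\cP{{\cal P}}
\def\cW{{\cal W}}
\def\cX{{\cal X}}
\def\cH{{\cal H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Approximation Threshold for Sparse\\ Covariance Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse covariance selection maximizes a Gaussian log-likelihood minus a
penalty for each edge of the model. We determine how well it can be
approximated when the sample covariance matrix has unit diagonal and the
competing precision matrices have eigenvalues at most $\beta$. We first give a
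polynomial-time algorithm whose output, charged $\rho$ per edge, is as good as
every competitor charged $\beta^2\rho$ per edge. The output is not required to
obey the eigenvalue bound. We then show that, for every $\beta>1$, it is
NP-hard to achieve any factor smaller than $\beta^2$. Finally, we study the
variant with a fixed number of edges. There the likelihood gain can be
approximated within $O(\beta)$, and within $O(\sqrt\beta)$ against
decomposable models. The latter ratio is optimal up to a factor $O(\log\beta)$
unless P${}={}$NP.
\end{abstract}

\section{Introduction}

In \cite{DBE}, d'Aspremont et al.\ formulated Dempster's covariance selection
problem \cite{Dem} as
\begin{equation}\label{orig}
\max\{\log\det X-\ip{\Sigma}{X}-\rho\,\card(X):\ \alpha I\preceq X\preceq\beta I\},
\end{equation}
where $\Sigma$ is an $n\times n$ sample covariance matrix and $\card(X)$ counts
the nonzero entries of $X$. They replaced $\card(X)$ by the $l_1$-norm. Lu
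\cite{Lu} solved the resulting problem in $O(1/\sqrt\epsilon)$ iterations,
using the fact that $\log\det$ is strongly concave with modulus $\beta^{-2}$ on
the feasible set. Both papers treat the $l_1$ problem as an approximation to
(\ref{orig}). They leave open how well (\ref{orig}) itself can be approximated.

We show that this same modulus answers the question exactly. Throughout, the
variables are standardized, so that $\Sigma\succeq0$ has unit diagonal. Let
\[
\ell(X):=\log\det X-\ip{\Sigma}{X}+n
\]
be the likelihood gain over the independence model $X=I$. Let $|X|_0$ be the
number of \emph{edges} of $X$, that is, of pairs $i<j$ with $X_{ij}\ne0$. Up to
an additive constant and a rescaling of $\rho$, problem (\ref{orig}) with
$\alpha=0$ is
\[
\opt(\rho,\beta):=\max\{\ell(Y)-\rho|Y|_0:\ 0\prec Y\preceq\beta I\}.
\]
We say that $X\succ0$ \emph{achieves the factor $b$ with error $\epsilon$} if
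\begin{equation}\label{factor}
\ell(X)-\rho|X|_0\ \ge\ \opt(b\rho,\beta)-\epsilon .
\end{equation}
This has the form of an oracle inequality in model selection. The bound $\beta$
restricts the competitor $Y$, but not the output $X$. A lower bound $\alpha>0$
would only remove competitors.

Our main result is that, for every $\beta>1$, the factor $b=\beta^2$ can be
achieved in polynomial time (Theorem \ref{upper}), while every factor
$b<\beta^2$ is NP-hard to achieve (Theorem \ref{lower}). We also consider
maximizing $\ell$ over models with at most $k$ edges. Although the curvature of
$\ell$ can be as small as $\beta^{-2}$, this variant admits the approximation
ratio $8\beta$, and $80\sqrt\beta$ against decomposable competitors (Theorem
\ref{fixed}). It is NP-hard to approximate within $c\sqrt\beta/\log\beta$, for
an absolute constant $c>0$, even against those competitors (Theorem
\ref{fixed-lower}).

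To our knowledge, the best earlier guarantees follow from general results on
sparse optimization, which assume two-sided curvature bounds. For $\ell$ they
lose a factor of order $(\beta/\alpha)^2$, either in the number of edges
\cite{AS,SSZ} or in the gain \cite{EKDN}. Methods designed for cardinality
problems in covariance selection include coordinate descent to a local optimum
\cite{MH} and mixed-integer programming \cite{BLP}. Hardness results are known
for sparse least squares \cite{FKT,Nat} and for discrete Markov networks of
bounded treewidth \cite{Sre}. We know of no earlier approximation threshold
for (\ref{orig}).

Several of our ingredients are known. Our relaxation uses Zhang's minimax
concave penalty \cite{Zha}, which Loh and Wainwright \cite{LW} combined with an
eigenvalue bound for precision matrix estimation. For least squares, this
penalty corresponds to the perspective relaxation \cite{DCL,PWE}, and a suitable
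choice of its parameter reproduces the cardinality problem exactly \cite{SBA}.
We also use pipage rounding \cite{AgS}, and an encoding of label cover by
vectors in the spirit of \cite{ABSS}. The new points behind the threshold are a
global curvature bound for the likelihood after its diagonal is optimized, and a
sharp soundness bound for the Kronecker square of the encoding.

Section \ref{relax} develops the algorithms. Section \ref{opt} proves that the
factor $\beta^2$ is optimal, and Section \ref{hardk} proves the lower bound for
a fixed number of edges. Section \ref{concl} describes what remains open.

\subsection{Notation}

We write $\ip{X}{Y}=\tr(XY^T)$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand
for the Euclidean or operator norm and the Frobenius norm. The all-ones vector
is $\one$. Let $\cP$ be the set of pairs $i<j$. For a symmetric matrix $X$, the
vector of its entries above the diagonal is $x\in\mathbb R^{\cP}$. We put
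\[
\cX_\beta:=\{X:0\prec X\preceq\beta I\},\qquad
\cW:=\{W\succ0:\ W_{ii}=1\ \ \forall i\}.
\]
Input data are rational. Polynomial time means polynomial in the input length
and in $\log(1/\epsilon)$. We often use the inequality
\begin{equation}\label{weak}
\ell(X)\le-\log\det W+\ip{W-\Sigma}{X},\qquad X,W\succ0,
\end{equation}
which is an equality for $X=W^{-1}$.

\section{Concave relaxation approach}\label{relax}

In this section we compare two curvatures. On $\cX_\beta$, the likelihood bends
enough to absorb a nonconvex penalty. Along a single entry, it bends little
enough to permit rounding. The ratio of the two is $\beta^2$.

\subsection{The profile likelihood}

For $x\in\mathbb R^\cP$, let $\psi(x)$ be the maximum of $\ell(X)$ over all
$X\succ0$ with off-diagonal part $x$. The next lemma needs no eigenvalue bound.

\begin{lemma}\label{profile}
The maximum defining $\psi$ is attained, $\psi$ is concave, and $\psi(0)=0$.
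For all $x,d\in\mathbb R^\cP$, the function
$t\mapsto\psi(x+td)+t^2\|d\|_1^2$ is convex on $\mathbb R$.
\end{lemma}

\begin{proof}
The function
\[
G_x(W):=-\log\det W+2\sum_{p\in\cP}x_p(W_p-\Sigma_p)
\]
tends to infinity at the boundary of the bounded set $\cW$, so it has a
minimizer $W$ there. The optimality condition says that $W^{-1}$ has
off-diagonal part $x$. By (\ref{weak}), we obtain
$\psi(x)=\ell(W^{-1})=\min_{\cW}G_x$. This proves the first three assertions.

Let $A\in\cW$, and let $K$ be symmetric with zero diagonal. Fix $p=(i,j)$ and
put $a=A_{ij}$. Let $H$ vanish outside rows and columns $i,j$, where it equals
$\left(\begin{smallmatrix}-a&1\\1&-a\end{smallmatrix}\right)$. Then
$\ip{K}{H}=2K_p$ and $\tr(AHAH)=2(1-a^2)^2\le2$. By the Cauchy--Schwarz
inequality,
\[
\nabla^2G_x(A)[K,K]=\tr(A^{-1}KA^{-1}K)\ge\frac{\ip{K}{H}^2}{\tr(AHAH)}\ge2K_p^2 .
\]
Integration along a segment gives $G_x(W')\ge\psi(x)+\|w'-w\|_\infty^2$ for all
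$W'\in\cW$. Hence, with $q_p=2(W_p-\Sigma_p)$,
\begin{align*}
G_{x+d}(W')&\ge\psi(x)+q^Td+\|w'-w\|_\infty^2+2d^T(w'-w)\\
&\ge\psi(x)+q^Td-\|d\|_1^2 .
\end{align*}
Thus $\psi(x+d)\ge\psi(x)+q^Td-\|d\|_1^2$. Since $x$ and $d$ are arbitrary, the
function in the statement has a supporting line at every point.
\end{proof}

\subsection{Relaxation and rounding}

For $\gamma\ge1$, define the minimax concave penalty
\[
p_\gamma(t):=\begin{cases}
2\sqrt\rho\,|t|-t^2/\gamma,&|t|\le\gamma\sqrt\rho,\\
\gamma\rho,&\mbox{otherwise.}
\end{cases}
\]
Its derivative for $t>0$ is $2\max\{\sqrt\rho-t/\gamma,0\}$. Hence
$p_1\le p_\gamma\le\gamma\rho$, and $p_\gamma(t)+t^2/\gamma$ is convex. Let
\[
g(X):=\ell(X)-\sum_{i<j}p_{\beta^2}(X_{ij}).
\]
For $X\in\cX_\beta$ we have
$\nabla^2\ell(X)[H,H]\le-\beta^{-2}\|H\|_F^2\le-2\beta^{-2}\|h\|^2$. Therefore
\begin{equation}\label{concave}
\ell(X)+\beta^{-2}\|x\|^2\quad\mbox{is concave on }\cX_\beta,
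\end{equation}
and it follows that $g$ is concave on $\cX_\beta$.

\medskip
\noindent{\bf Relaxation and Rounding Algorithm:}\\
Let $\Sigma$, $\rho>0$ and $\beta>1$ be given.
\begin{itemize}
\item[1)] Maximize $g$ over $\cX_\beta$. Let $x$ be the off-diagonal part of a
maximizer.
\item[2)] For each $p\in\cP$ in turn, if $0<|x_p|<\sqrt\rho$, replace $x_p$ by
$0$ or by $\sqrt\rho\,{\rm sign}(x_p)$, whichever gives the larger value of
$\psi(x)-p_1(x_p)$.
\item[3)] Output the matrix $X$ attaining $\psi(x)$.
\end{itemize}
\noindent{\bf end}
\medskip

This algorithm, like the variants below, solves $O(n^2)$ convex programs. Each
can be solved in polynomial time by the ellipsoid method \cite{GLS}. Indeed, a
maximizer in step 1) has $\ell(X)\ge g(X)\ge g(I)=0$, and hence
$X\succeq e^{-n}\beta^{1-n}I$. Also, $\psi(x)$ is the minimum of $G_x$ over the
bounded set $\cW$. The numerical errors add up, so we may analyze exact
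computations and absorb those errors into $\epsilon$.

\begin{theorem}\label{upper}
The Relaxation and Rounding Algorithm achieves the factor $\beta^2$ with error
$\epsilon$ in polynomial time.
\end{theorem}

\begin{proof}
Since $p_{\beta^2}(0)=0$ and $p_{\beta^2}\le\beta^2\rho$, the maximum of $g$ is
at least $\opt(\beta^2\rho,\beta)$. Since $p_1\le p_{\beta^2}$, after step 1) we
have
\[
F(x):=\psi(x)-\sum_{p\in\cP}p_1(x_p)\ge\opt(\beta^2\rho,\beta).
\]
On each of $[0,\sqrt\rho]$ and $[-\sqrt\rho,0]$, the function $-p_1(t)$ equals
$t^2$ plus a linear term. By Lemma \ref{profile}, $F$ is convex in each
coordinate on these intervals. Thus step 2) never decreases $F$. Afterwards
every nonzero coordinate has $p_1(x_p)=\rho$, so $F(x)=\ell(X)-\rho|X|_0$.
\end{proof}

\begin{remark}
Step 1) reduces to $l_1$ problems of the kind solved in \cite{Lu}. The function
$q(x)=\sum_p(2\sqrt\rho|x_p|-p_{\beta^2}(x_p))$ is convex with
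$2\beta^{-2}$-Lipschitz gradient, and $g-q$ is an $l_1$-penalized likelihood.
Start from $x^0=0$, and let $X^{j+1}$ maximize
$g(X)-q(x)+\nabla q(x^j)^Tx$ over $\cX_\beta$. The linear term only modifies
$\Sigma$. By (\ref{concave}) and the two properties of $q$, a maximizer $X^*$ of
$g$ satisfies
\[
g(X^*)-g(X^{j+1})\le\beta^{-2}\left(\|x^*-x^j\|^2-\|x^*-x^{j+1}\|^2\right).
\]
As $\|x^*\|^2\le n\beta^2/2$, the best of $J$ iterates has error at most
$n/(2J)$.
\end{remark}

\subsection{Variant for a fixed number of edges}

We call $Y\succ0$ \emph{$k$-decomposable} if its edges lie in a chordal graph
with at most $k$ edges. Define
\[
M(k,\beta):=\max\{\ell(Y):\ Y\in\cX_\beta,\ |Y|_0\le k\}.
\]
We first show that part of the gain survives when $\beta$ is reduced to $2$.

\begin{lemma}\label{shrink}
Let $\beta\ge2$, $Y\in\cX_\beta$ and $|Y|_0\le k$. Then
$\ell(Y)\le\beta M(k,2)$. If $Y$ is $k$-decomposable, then
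$\ell(Y)\le10\sqrt\beta\,M(k,2)$.
\end{lemma}

\begin{proof}
Write $M=M(k,2)\ge0$. We may assume that $\ell(Y)>0$. Let $h_1,\dots,h_n$ be the
eigenvalues of $Y-I$, let $u=1/\beta$, and put
$D=\sum_i(h_i-\log(1+h_i))$. For $-1<h\le\beta-1$,
\[
\log(1+uh)-u\log(1+h)\ge\frac u4\,(h-\log(1+h)).
\]
To see this, note that both sides vanish at $0$, and that the derivative of the
left side is $h/(1+h)$ times $u(1-u)/(1+uh)\ge u/4$. The matrix $I+u(Y-I)$ lies
in $\cX_2$, and so
\begin{equation}\label{first}
M\ge\ell(I+u(Y-I))\ge\frac{\ell(Y)+D/4}{\beta}.
\end{equation}
This proves the first assertion.

For the second, order the variables by a perfect elimination ordering of the
chordal graph. The Cholesky factorization then has no fill \cite{Ros}. That is,
$Y=(I+A)^T(I+A)$, where $A$ is triangular, $A_{ii}>-1$, and the off-diagonal
entries of $A$ lie in the graph. Since $\log\det Y\le2\tr A$ and
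$\Sigma\succeq0$,
\[
\ell(Y)\le2\tr A-2\ip{\Sigma}{A},\qquad \|A\|_F^2=\tr Y-n-2\tr A\le D .
\]
Let $t=1/(8\sqrt\beta)$ and $B=t(A+A^T)$. Then
$\|B\|\le2t(\sqrt\beta+1)\le1/2$, so $\log\det(I+B)\ge\tr B-\|B\|_F^2$.
By (\ref{first}) we have $D\le4\beta M$, and hence
\[
M\ge\ell(I+B)\ge t\,\ell(Y)-4t^2D\ge t\,\ell(Y)-M/4 .
\]
The second assertion follows.
\end{proof}

\begin{theorem}\label{fixed}
Given $\Sigma$ and $k\ge1$, the following matrices $X\succ0$ can be computed in
polynomial time.
\begin{itemize}
\item[1)] For given $\beta>1$, a matrix with $|X|_0\le\lceil2\beta^2k\rceil$ and
$\ell(X)\ge M(k,\beta)-\epsilon$.
\item[2)] A matrix with $|X|_0\le k$ such that, for every $\beta\ge2$,
\[
\ell(X)\ge\frac{M(k,\beta)}{8\beta}-\epsilon,\qquad
\ell(X)\ge\frac{\ell(Y)}{80\sqrt\beta}-\epsilon
\]
for all $k$-decomposable $Y\in\cX_\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
For $z\in[0,1]^\cP$, put $v(x,z)=\sum_px_p^2(1/z_p-1)$. Here $z_p=0$ is allowed
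only if $x_p=0$, and such a term is zero. Suppose that $\one^Tz\le K$ for an
integer $K$. We claim that one can find $\bar x$ with at most $K$ nonzero
entries and
\begin{equation}\label{pipage}
\psi(\bar x)\ge\psi(x)-2v(x,z).
\end{equation}
Fix $y_p=x_p/z_p$, with $0/0=0$, and consider
\[
\Psi(z')=\psi\left((y_pz'_p)_{p\in\cP}\right)-2\sum_py_p^2z'_p(1-z'_p).
\]
Then $\Psi(z)$ is the right side of (\ref{pipage}). By Lemma \ref{profile} and
$(|a|+|b|)^2\le2a^2+2b^2$, the function $\Psi$ is convex along every line on
which at most two coordinates vary. While two coordinates are fractional, vary
them with constant sum and move to the better endpoint in $[0,1]^\cP$. If one
fractional coordinate remains, move it to the better of $0$ and $1$. The final
$0$--$1$ vector has sum at most $K$, and $\Psi$ has not decreased. This proves
(\ref{pipage}).

Now maximize $\ell(X)-\beta^{-2}v(x,z)$ over $X\in\cX_\beta$ and
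$z\in[0,1]^\cP$ with $\one^Tz\le k$. This is a concave problem, by
(\ref{concave}) and the convexity of $x_p^2/z_p$. Its value is at least
$M(k,\beta)$. Let $(X,z)$ be a solution.

For 1), take $z'_p=\min\{1,2\beta^2z_p\}$. Then
$2v(x,z')\le\beta^{-2}v(x,z)$, and we apply (\ref{pipage}) to $(x,z')$.
For 2), solve the problem with $\beta=2$ and apply (\ref{pipage}) to $(x/8,z)$.
Since $\psi(x/8)\ge\psi(x)/8$,
\[
\psi(\bar x)\ge\tfrac18\left(\ell(X)-\tfrac14v(x,z)\right)\ge\tfrac18M(k,2).
\]
Lemma \ref{shrink} completes the proof.
\end{proof}

\section{Optimality of the factor $\beta^2$}\label{opt}

In this section we prove the converse of Theorem \ref{upper}.

\begin{theorem}\label{lower}
Let $\beta>1$ and $1\le b<\beta^2$. There is $\epsilon_0>0$ such that it is
NP-hard, given $\Sigma$ and $\rho$, to achieve the factor $b$ with error
$\epsilon_0$. This holds even when $\beta^{-1}I\preceq\Sigma\preceq\kappa I$,
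where $\kappa$ depends only on $b$ and $\beta$.
\end{theorem}

Our instances consist of groups of variables, each with covariance $C$, with
weak correlations between the groups. To second order, selecting the edges
between two groups is a sparse regression problem with Gram matrix
$C\otimes C$. We construct $C$ so that each Kronecker factor contributes a gap
of nearly $\beta$.

\subsection{Label cover}

An instance of label cover consists of a $\Delta$-regular bipartite graph
$(V,E)$, a label set $[R]=\{1,\dots,R\}$, and a map $\pi_{e,v}:[R]\to[R]$ for
each edge $e$ and each endpoint $v$ of $e$. A labeling $(a_v)_{v\in V}$
\emph{satisfies} $e=\{v,w\}$ if $\pi_{e,v}(a_v)=\pi_{e,w}(a_w)$. We write
$s=|V|$. We put $\sigma_v=1$ on one side of the graph and $\sigma_v=-1$ on the
other.

The following is a form of the coloring game of Feige et al.\ \cite{FHKS}. The
full family of $R$ labelings is needed only in Section \ref{hardk}.

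\begin{proposition}\label{lc}
For each $\delta\in(0,1/2)$ there are $\Delta$ and $6\le R\le\delta^{-O(1)}$ for
which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[]{\rm YES:} There are $R$ labelings $a^1,\dots,a^R$, each satisfying all
edges, such that $\{a_v^1,\dots,a_v^R\}=[R]$ for every $v$.
\item[]{\rm NO:} For every $B$ and all lists $L_v\subseteq[R]$ of size at most
$B$, at most $B^2\delta|E|$ edges $e=\{v,w\}$ have
$\pi_{e,v}(L_v)\cap\pi_{e,w}(L_w)\ne\emptyset$.
\end{itemize}
\end{proposition}

\begin{proof}
By \cite{FHKS}, for some $\gamma>0$ it is NP-hard to distinguish $3$-colorable
$5$-regular graphs from those in which every $3$-coloring leaves at least a
fraction $\gamma$ of the edges monochromatic. Form the incidence graph of such
a graph. Label an original edge by an ordered pair of distinct colors, and an
original vertex by a color and a sign. Each incidence requires that the two
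labels give the vertex the same color. Both label sets have size $6$. Taking two
copies of each original edge and five of each original vertex, and joining all
copies of incident elements, makes the instance regular.

A proper coloring gives six satisfying labelings: permute the colors, and use
the sign of the permutation. These use every label once at every node. In the
other case, at most a fraction $1-\gamma/2$ of the constraints can be satisfied,
as one sees by selecting a random copy of each node.

Take the $j$-fold product instance, so that $R=6^j$. The YES property is
preserved. Raz's theorem \cite{Raz} bounds the satisfiable fraction in the other
case by $2^{-cj}$, where $c>0$ depends only on $\gamma$ and the original number
of labels. Choose the least $j$ with $2^{-cj}\le\delta$. Selecting a random label
from each nonempty list gives the NO property.
\end{proof}

\subsection{Sparse regression on a Kronecker square}

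Fix rational numbers $\mu,\eta>0$ with $\mu+\eta<1$. Give each vertex $v$ the
following \emph{slots} $e$, each with a weight $\lambda_e$ and a map
$\pi_{e,v}$:
\begin{itemize}
\item its $\Delta$ edges, each with weight $(1-\mu-\eta)/\Delta$ and the given
map;
\item a private slot with weight $\mu$ and the identity map;
\item a private slot with weight $\eta$ and a constant map.
\end{itemize}
We write $v\in e$ if $e$ is a slot of $v$. Let $u_{e,c}$, for all slots $e$ and
all $c\in[R]$, be orthonormal vectors. Define the unit vectors
\[
\varphi_{v,a}:=\sigma_v\sum_{e\ni v}\sqrt{\lambda_e}\;u_{e,\pi_{e,v}(a)},
\qquad v\in V,\ a\in[R].
\]
Their Gram matrix $C$ has order $N=sR$ and rational entries. The identity slots
give $C\succeq\mu I$. The absolute row sums give $C\preceq2RI$. For an
$N\times N$ matrix $H$, not necessarily symmetric, put
\[
\|H\|_C^2:=\tr(CHCH^T)=\Big\|\sum_{i,j}H_{ij}\,\varphi_i\otimes\varphi_j\Big\|^2 .
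\]
If $y\in\{0,1\}^N$ is the indicator of a labeling that satisfies all edges, then
the edge slots cancel in $\sum_iy_i\varphi_i$. Hence
\begin{equation}\label{complete}
\card(yy^T)=\one^Tyy^T\one=s^2,\qquad \|yy^T\|_C=(\mu+\eta)s .
\end{equation}
The next lemma shows that in the NO case, the sum of the entries of $H$ obeys
almost the same bound as it would for $C=I$.

\begin{lemma}\label{square}
For every $\xi>0$ there is $\delta=\delta(\eta,\xi)>0$ such that, in the NO case,
\[
|\one^TH\one|\le\left(\sqrt{\card(H)}+\xi s\right)\|H\|_C
\qquad\forall H\in\mathbb R^{N\times N}.
\]
\end{lemma}

\begin{proof}
Let $k=\card(H)$. By the Cauchy--Schwarz inequality, it suffices to find $Z$
with
\begin{equation}\label{cert}
\|Z\|\le\sqrt k+\xi s,\qquad
\ip{Z}{\varphi_i\otimes\varphi_j}=1\ \mbox{ whenever }H_{ij}\ne0 .
\end{equation}
Let $\bar u_v$ be the basis vector used by the constant slot of $v$, and let
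$K_{vw}=\sigma_v\sigma_w\,\bar u_v\otimes\bar u_w/\eta$. These vectors are
orthogonal and have norm $1/\eta$. The inner product of $K_{vw}$ with
$\varphi_{v',a}\otimes\varphi_{w',a'}$ is $1$ if $(v',w')=(v,w)$, and $0$
otherwise. If $k\ge s^2/\eta^2$, then $Z=\sum_{v,w}K_{vw}$ satisfies
(\ref{cert}). We may therefore assume that $k<s^2/\eta^2$.

Let $L_{vw}$ be the set of pairs $(a,a')$ with $H_{(v,a),(w,a')}\ne0$. For slots
$e\ni v$ and $f\ni w$, let
\[
P^{ef}_{vw}:=\{(\pi_{e,v}(a),\pi_{f,w}(a')):\ (a,a')\in L_{vw}\}.
\]
Call $(e,f)$ \emph{clean} if the at most four sets $P^{ef}_{vw}$, with $v\in e$
and $w\in f$, are pairwise disjoint. Define
\begin{align*}
Z_1&:=\sum_{(e,f)\ {\rm clean}}\ \sum_{v\in e,\,w\in f}
\sigma_v\sigma_w\sqrt{\lambda_e\lambda_f}
\sum_{(c,c')\in P^{ef}_{vw}}u_{e,c}\otimes u_{f,c'},\\
q_{vw}&:=\sum\{\lambda_e\lambda_f:\ e\ni v,\ f\ni w,\ (e,f)\mbox{ clean}\}\in[0,1].
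\end{align*}
No basis vector occurs twice in $Z_1$. Hence
$\|Z_1\|^2\le\sum_{v,w}q_{vw}|L_{vw}|\le k$, and
$\ip{Z_1}{\varphi_{v,a}\otimes\varphi_{w,a'}}=q_{vw}$ for $(a,a')\in L_{vw}$.
It follows that $Z=Z_1+\sum_{v,w}(1-q_{vw})K_{vw}$ satisfies (\ref{cert}),
provided that
\begin{equation}\label{dirty}
s^{-2}\sum_{v,w}(1-q_{vw})\le\eta^2\xi^2 .
\end{equation}

Choose $v,w$ uniformly and independently, and then choose slots $e\ni v$ and
$f\ni w$ independently according to their weights. The left side of
(\ref{dirty}) is the probability that $(e,f)$ is not clean. Let $v'$ be the other
endpoint of $e$, with $v'=v$ for a private slot, and define $w'$ likewise. By
regularity, each of $(v,w)$, $(v',w)$, $(v,w')$ and $(v',w')$ is uniform on
$V^2$. So the probability that one of their lists has size greater than $B$ is
at most $4k/(Bs^2)\le4/(\eta^2B)$.

Suppose that these lists all have size at most $B$, and that $(e,f)$ is not
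clean. Then two distinct pairs have intersecting projections. Consider the case
in which they differ in the first vertex, so that $e$ is an edge. Condition on
$f$. To each vertex $\tilde v$ assign the first components of the elements of
$L_{\tilde vw}$ and $L_{\tilde vw'}$, omitting either list if its size exceeds
$B$. The resulting lists have size at most $2B$ and do not depend on $e$. Their
projections intersect on $e$. By the NO property, this has probability at most
$4B^2\delta$. The case of different second vertices is symmetric.

The left side of (\ref{dirty}) is thus at most $4/(\eta^2B)+8B^2\delta$. Choose
$B$ large and then $\delta$ small.
\end{proof}

\subsection{Reduction to covariance selection}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose rational $\mu>1/\beta$ and $\eta>0$ with $\mu+\eta<1$ and
$\gamma:=(\mu+\eta)^{-2}>b$. Then choose a rational $\xi\in(0,1)$ with
\begin{equation}\label{margin}
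\gamma(1-\xi)-b(1+\xi)^3\ge5\xi .
\end{equation}
Take $\delta$ from Lemma \ref{square} and an instance from Proposition
\ref{lc}. Let $m=\lceil R^2/\xi\rceil+1$ and $n=mN$. Fix a constant
$0<\theta\le\min\{\xi/4,\,1-1/(\beta\mu)\}$ with $\theta/\beta$ rational, and put
\begin{gather*}
\tau=\frac{\theta}{\beta n},\qquad \rho=(1+\xi)^2\tau^2,\qquad
\Lambda=\binom m2\tau^2s^2,\\
\Sigma_0=I_m\otimes C,\qquad \Sigma=\Sigma_0-\tau J .
\end{gather*}
Here $J$ consists of $m\times m$ blocks of order $N$. Its diagonal blocks are
zero and its other blocks are $\one\one^T$. Since $\|J\|_F\le n$, the matrix
$\Sigma$ has unit diagonal and satisfies
$\beta^{-1}I\preceq\Sigma\preceq(2R+1)I$. Since $n=mRs$, the number $\Lambda$
is a positive constant.

Write any $X\succ0$ as $\Sigma_0^{-1}+H$, and denote the blocks of $H$ by
$H^{pq}$. Let $h_i$ be the eigenvalues of $\Sigma_0^{1/2}H\Sigma_0^{1/2}$, and
put
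\[
\ell_0=-\log\det\Sigma_0,\quad D=\sum_i(h_i-\log(1+h_i)),\quad
r^2=\sum_ih_i^2=\sum_{p,q}\|H^{pq}\|_C^2 .
\]
Since $\ip{J}{\Sigma_0^{-1}}=0$, we have
\begin{equation}\label{expand}
\ell(X)=\ell_0+\tau\ip{J}{H}-D .
\end{equation}
Also $\|H\|_F\le\beta r$. Since $|h_i|\le r$,
\begin{equation}\label{sc}
\frac{r^2}{2(1+r)}\le D,\qquad\mbox{and}\qquad
D\le\frac{r^2}{2(1-r)}\ \mbox{ if }r<1 .
\end{equation}

\emph{The YES case.} Take $H^{pp}=0$ and $H^{pq}=\tau\gamma\,yy^T$ for $p\ne q$,
with $y$ as in (\ref{complete}). Then
\[
\tau\ip{J}{H}=r^2=2\gamma\Lambda\le\theta^2 .
\]
In particular $X\succ0$, and $\|X\|\le1/\mu+\beta\theta\le\beta$. By (\ref{sc}),
$D\le(1+\xi)\gamma\Lambda$. By the choice of $m$,
\[
|X|_0\le\frac{mN^2}2+\binom m2s^2\le(1+\xi)\binom m2s^2 .
\]
Combining these relations with (\ref{expand}) and (\ref{margin}), we obtain
\begin{equation}\label{yes}
\opt(b\rho,\beta)\ge\ell_0+\left(\gamma(1-\xi)-b(1+\xi)^3\right)\Lambda
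\ge\ell_0+5\xi\Lambda .
\end{equation}

\emph{The NO case.} We claim that every $X\succ0$ satisfies
\begin{equation}\label{no}
\ell(X)-\rho|X|_0\le\ell_0+4\xi\Lambda .
\end{equation}
We may assume that $\ell(X)>\ell_0$. Then $D\le\tau\ip{J}{H}\le\theta r$, and
(\ref{sc}) gives $r/(1+r)\le2\theta\le\xi/2$. Thus $r\le\xi$, and
\[
D\ge\frac1{1+\xi}\sum_{p<q}\|H^{pq}\|_C^2 .
\]
Let $k_{pq}=\card(H^{pq})$. The off-diagonal blocks of $H$ and $X$ coincide, so
$\sum_{p<q}k_{pq}\le|X|_0$. By (\ref{expand}) and Lemma \ref{square},
\begin{align*}
\ell(X)-\ell_0
&\le\sum_{p<q}\left[2\tau\left(\sqrt{k_{pq}}+\xi s\right)\|H^{pq}\|_C
-\frac{\|H^{pq}\|_C^2}{1+\xi}\right]\\
&\le(1+\xi)\tau^2\sum_{p<q}\left(\sqrt{k_{pq}}+\xi s\right)^2
\le(1+\xi)^2\tau^2\sum_{p<q}\left(k_{pq}+\xi s^2\right).
\end{align*}
This proves (\ref{no}).

Let $\epsilon_0=\xi\Lambda/2$. By (\ref{yes}) and (\ref{no}), any $X$ satisfying
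(\ref{factor}) with error $\epsilon_0$ distinguishes the two cases. It suffices
to evaluate $\ell(X)-\rho|X|_0-\ell_0$ to constant accuracy.
\end{proof}

\begin{remark}
The theorem remains true with error $n^{1-c}$ for any fixed $c>0$. Take the
direct sum of polynomially many copies of $\Sigma$. By Fischer's determinant
inequality, deleting the entries of $X$ between copies does not decrease the
objective, so (\ref{yes}) and (\ref{no}) add over the copies.

Also, the factor $2\beta^2$ in Theorem \ref{fixed} cannot be replaced by any
$b<\beta^2$ unless P${}={}$NP. Indeed, use as $k$ the bound on $|X|_0$ from the
YES case. A matrix with at most $bk$ edges and gain at least
$M(k,\beta)-\epsilon_0$ again distinguishes the two cases.
\end{remark}

\section{Hardness for a fixed number of edges}\label{hardk}

In the preceding reduction, the gain that is hard to find is a small part of the
total. In this section we make it the dominant part.

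\begin{theorem}\label{fixed-lower}
There is an absolute constant $c_1$ such that, for every $\beta\ge16$, it is
NP-hard to distinguish the following cases, given $\Sigma$, $k$ and $L\ge1$:
\begin{itemize}
\item[1)] some $k$-decomposable $Y\in\cX_\beta$ has
$\ell(Y)\ge L\lfloor\sqrt\beta\rfloor/3$;
\item[2)] every $X\succ0$ with $|X|_0\le k$ has $\ell(X)\le c_1L\log\beta$.
\end{itemize}
Hence the ratio $80\sqrt\beta$ in Theorem \ref{fixed} is optimal up to a factor
$O(\log\beta)$ unless P${}={}$NP.
\end{theorem}

The statement is of interest when $\beta$ is large enough that the two cases are
disjoint. The instance has a core and many response variables. Predicting a
response well from few core variables requires a good labeling. The responses
use different directions of the core, which keeps $\|Y\|$ small.

Put $h=\lfloor\sqrt\beta\rfloor$, $\mu=1/h$, $B=24/\mu^2$ and $\delta=\mu/B^2$.
Take an instance from Proposition \ref{lc}, and let $L=R|E|$. Note that
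$\log R=O(\log\beta)$. Below, the vectors $u_{e,c}$, $\zeta_e$,
$\omega_{v,a,e}$, $o_i$ and $o'_j$ form an orthonormal family. For $v\in e\in E$
and $a\in[R]$, let
\[
y_{v,a,e}:=\sigma_v\sqrt{1-2\mu}\;u_{e,\pi_{e,v}(a)}
+\sqrt\mu\,\zeta_e+\sqrt\mu\,\omega_{v,a,e}.
\]
Let $M=2^\Delta$. Let $U$ be the $M\times\Delta$ matrix whose rows are all the
sign vectors divided by $\sqrt M$, so that $U^TU=I$. Each pair $(v,a)$ has a
\emph{cloud} of $M$ core vectors
\[
\varphi_i:=\sum_{e\ni v}U_{ie}\,y_{v,a,e}+\sum_{i'}(I-UU^T)_{ii'}\,o_{i'},
\]
where $i,i'$ range over that cloud. The vectors of one cloud are orthonormal,
and $y_{v,a,e}=\sum_iU_{ie}\varphi_i$. Let $C$ be the Gram matrix of all
$N=sRM$ core vectors. It has the same determinant as the Gram matrix of the $2L$
vectors $y_{v,a,e}$, which is at least $\mu I$. Hence
\begin{equation}\label{core}
-\log\det C\le2L\log h .
\end{equation}

For $\chi\in\{\pm1\}^E$, let $\zeta^\chi=|E|^{-1/2}\sum_e\chi_e\zeta_e$.
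Truncating the rows of a Sylvester--Hadamard matrix gives a list $\cH$ of at most
$2|E|$ sign vectors on which $\chi\chi^T$ has average $I$. Let $T$ be the least
multiple of $R|\cH|$ that exceeds $N^2+68sM(hL)^2$. Choose $\tau>0$ with
\[
hL/2\le T\tau^2\le hL
\]
such that $\tau\sqrt{\mu/(|E|M)}$ is a rational of polynomial length. Let
$(\chi_j,r_j)$, $j=1,\dots,T$, run equally often through $\cH\times[R]$, and
define the responses
\[
z_j:=\tau\zeta^{\chi_j}+\sqrt{1-\tau^2}\,o'_j .
\]
Let $\Sigma$ be the Gram matrix of the core vectors and the responses. It is
rational, has unit diagonal, and has polynomial size. Finally, let
$k=\binom N2+TsM\le2TsM$.

\begin{lemma}\label{proj}
In the NO case, for every $\chi$ and every set $S$ of core indices, the
projection of $\zeta^\chi$ onto the span of $\{\varphi_i:i\in S\}$ has squared
norm at most
\[
80\mu\left(1+\frac{|S|}{sM}\right)\log R .
\]
\end{lemma}

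\begin{proof}
Put $\bar\nu=|S|/(sM)$. We may assume that $\bar\nu\le1/\mu$. It suffices to
find $Z$, with $\|Z\|^2$ within the stated bound, such that $\zeta^\chi-Z$ is
orthogonal to $\varphi_i$ for all $i\in S$.

Let $\nu_{v,a}$ be the fraction of the cloud $(v,a)$ that lies in $S$, so that
$\sum_{v,a}\nu_{v,a}=s\bar\nu$. Let $L_v=\{a:\nu_{v,a}>1/12\}$. Then
$\sum_v|L_v|\le12s\bar\nu$. Call $e=\{v,w\}$ clean if $\pi_{e,v}(L_v)$ and
$\pi_{e,w}(L_w)$ are disjoint. At most a fraction $24\bar\nu/B\le\mu$ of the
edges meet a list of size greater than $B$. By the NO property, at most
$2\mu|E|$ edges are therefore not clean. With $\kappa=\sqrt{\mu/|E|}$, define
\[
Z_1:=\sum_{e\ {\rm not\ clean}}\frac{\chi_e\zeta_e}{\sqrt{|E|}}
+\frac{\kappa}{\sqrt{1-2\mu}}\sum_{e\ {\rm clean}}\ \sum_{v\in e}\
\sum_{c\in\pi_{e,v}(L_v)}\sigma_v\chi_eu_{e,c}.
\]
Since $\kappa^2\Delta=2\mu/s$ and $\mu\le1/4$, we have
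$\|Z_1\|^2\le2\mu+48\mu\bar\nu$.

Fix a cloud $(v,a)$, and let $d_e=\ip{\zeta^\chi-Z_1}{y_{v,a,e}}$ for $e\ni v$.
The inner products of $\zeta^\chi-Z_1$ with the cloud form the vector $Ud$. If
$a\in L_v$, then $d=0$. In all cases $|d_e|\le2\kappa$, so $\|d\|^2\le8\mu/s$.

Suppose that $\nu=\nu_{v,a}\le1/12$, and let $U_S$ consist of the rows of $U$ in
$S$. Let $\varrho$ be a sum of independent random signs whose coefficient vector
has norm $1$. It satisfies $\mathbb E\varrho^4\le3$ and
$\Pr(\varrho^2>t)\le2e^{-t/2}$. The integral of $\varrho^2$ over an event of
probability $\nu$ is thus at most $\sqrt{3\nu}$. Splitting at $t=2\log R$ shows
that it is also at most $2\nu\log R+4/R$. Hence
\[
\|U_S\|^2\le1/2,\qquad \|U_Sd\|^2\le(2\nu\log R+4/R)\|d\|^2 .
\]
Let $w=(I-U_SU_S^T)^{-1}U_Sd$, extended by zero to the cloud, and put
$Z_{v,a}=\sum_i((I-UU^T)w)_i\,o_i$. This vector is orthogonal to the other
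clouds. Its inner product with $\varphi_i$ is $(Ud)_i$ for each $i\in S$ in this
cloud, and $\|Z_{v,a}\|^2\le2\|U_Sd\|^2$.

Let $Z$ be the sum of $Z_1$ and all these vectors, which are mutually
orthogonal. It has the required inner products, and
\[
\|Z\|^2\le2\mu+48\mu\bar\nu+\frac{16\mu}{s}\,(2s\bar\nu\log R+4s)
\le80\mu(1+\bar\nu)\log R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed-lower}]
\emph{The YES case.} For $e=\{v,w\}$ and $r\in[R]$, let $f_{e,r}\in\mathbb R^N$
equal the column of $U$ assigned to $e$ on each of the clouds $(v,a^r_v)$ and
$(w,a^r_w)$, and vanish elsewhere. Each label is used by exactly one labeling,
so these vectors are orthogonal, with squared norm $2$. Moreover,
\[
\sum_i(f_{e,r})_i\varphi_i
=\sqrt\mu\,\left(2\zeta_e+\omega_{v,a_v^r,e}+\omega_{w,a_w^r,e}\right).
\]
Define
\[
c_j=\frac1{3\sqrt{\mu|E|}}\sum_e(\chi_j)_ef_{e,r_j},\qquad
\hat z_j=\sum_i(c_j)_i\varphi_i .
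\]
Then $c_j$ has at most $sM$ nonzero entries, and
$\ip{\hat z_j}{\zeta^{\chi_j}}=\|\hat z_j\|^2=2/3$. Let $A$ have rows
$\tau c_j^T$, and put
\[
Y=\begin{pmatrix}I&0\\-A&I\end{pmatrix}^T\begin{pmatrix}I&0\\-A&I\end{pmatrix}.
\]
The edges of $Y$ lie in the graph formed by a clique on the core and at most
$sM$ edges from each response to the core. This graph is chordal and has at most
$k$ edges. Averaging over $\cH\times[R]$ gives
\[
A^TA=\frac{T\tau^2}{9\mu L}\sum_{e,r}f_{e,r}f_{e,r}^T\preceq\frac{2h^2}9I,
\]
so $\|Y\|\le(1+h/2)^2\le\beta$. Since $\det Y=1$,
\[
\ell(Y)=\sum_j\left(1-\|z_j-\tau\hat z_j\|^2\right)=\tfrac23T\tau^2\ge hL/3 .
\]

\emph{The NO case.} Let $X\succ0$ have at most $k$ edges. Let $S_j$ be the set of
core neighbors of response $j$. Let $\bar z_j$ be the projection of
$\zeta^{\chi_j}$ onto their span. Since $\sum_j|S_j|\le2TsM$, Lemma \ref{proj}
gives
\begin{equation}\label{sumproj}
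\tau^2\sum_j\|\bar z_j\|^2\le240\mu T\tau^2\log R\le240L\log R .
\end{equation}
Define a symmetric $T\times T$ matrix $\Gamma$ by
$\Gamma_{jj'}=\ip{z_j}{z_{j'}}-\tau^2\ip{\bar z_j}{\bar z_{j'}}$ if $j=j'$ or
$\{j,j'\}$ is an edge of $X$, and $\Gamma_{jj'}=0$ otherwise. By the choice of
$T$,
\[
\|\Gamma-I\|_F^2\le\tau^4(T+8k)\le1/4 .
\]
Thus $\Gamma\succ0$, and $-\log\det\Gamma\le\tr(I-\Gamma)+1/4$.

Choose vectors $\tilde z_j$ that are orthogonal to the core and have Gram matrix
$\Gamma$. Let $W$ be the Gram matrix of the core vectors and the vectors
$\tau\bar z_j+\tilde z_j$. Then $W$ agrees with $\Sigma$ on the diagonal and on
every edge of $X$, and $\det W=\det C\det\Gamma$. By (\ref{weak}), (\ref{core})
and (\ref{sumproj}),
\[
\ell(X)\le-\log\det W\le2L\log h+240L\log R+\tfrac14=O(L\log\beta).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{concl}

We have shown that, unless P${}={}$NP, the best factor achievable in polynomial
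time for sparse covariance selection is exactly $\beta^2$. It is the reciprocal
of the strong concavity modulus of $\log\det$, and one concave maximization
followed by rounding attains it.

Three questions remain. First, with a fixed number of edges, we have determined
the ratio up to a logarithm only for decomposable competitors. For general
competitors it lies between $\Omega(\sqrt\beta/\log\beta)$ and $8\beta$. Second,
our algorithms may return a matrix with an eigenvalue above $\beta$. The lower
bounds also apply to algorithms that must respect this bound, but we do not know
the threshold for them. Third, the penalty $\rho$ in Theorem \ref{lower} is
inverse polynomial in $n$, and the threshold for a fixed $\rho$ may be smaller.

\end{document}
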